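# The Minimax Regret Exponent for Censored Exponential Delays over Any Bounded Convex Class of Log-Hazards

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recommender that follows each click for a limited time misses late conversions. The CBDF algorithm of Zhang et al. compensates with importance weights from an exponential delay model, but its $\widetilde O(\sqrt T)$ regret bound assumes that the weights are exact. We determine how rich the delay model can be when the weights must be learned. Mean rewards are linear, delays are exponential given a user profile, and the log-hazard lies in a known bounded convex class with fat-shattering dimension $\mathrm{fat}(\epsilon)$. Fix the number of actions, the reward dimension and the follow-up time, and let batches have size at most $\sqrt T$. We prove that the growth exponent of the minimax regret is exactly

$$1-\frac1{2(1+\alpha)},\qquad\text{where }\ \alpha=\limsup_{\epsilon\to0}\frac{\ln\ln(3+\mathrm{fat}(\epsilon))}{\ln(1/\epsilon)}.$$

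The upper bound uses signed weights, built from several counterfactual deadlines, whose bias is a high power of the hazard error. For Lipschitz log-hazards in any fixed dimension $r>2$, the regret stays $\widetilde O(\sqrt T)$. However, on long horizons its dependence on the size $w$ of the weights is necessarily $w^{r/2+O(1)}$.

## CCS CONCEPTS

• **Information systems → Recommender systems**; • **Theory of computation → Online learning theory**.

## KEYWORDS

delayed feedback; batched bandit; minimax regret; fat-shattering dimension

## 1 INTRODUCTION

A streaming recommender is retrained before many of its users have finished responding. When a coupon has been clicked but not redeemed, the log does not say whether the user is uninterested or slow. If some coupons attract slower users than others, ranking them by recorded conversions gives the wrong order.

Zhang et al. [22] address this with CBDF. It divides each recorded conversion by the probability of recording it, computed from an exponential delay with a log-linear hazard. Their regret bound is proportional to $w_{\max}\sqrt T$ up to logarithms, where $w_{\max}$ bounds the weights. The proof uses the true weights. It therefore does not say what learning the hazard costs, or whether the log-linear form matters.

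One would expect the form to matter a great deal. A plug-in weight has bias proportional to the hazard error. An orthogonal correction squares that error, which leads to the familiar requirement of $T^{-1/4}$ accuracy [7]. A Lipschitz hazard in even a few dimensions cannot be learned that accurately.

In this paper, we show that the square-root rate survives far beyond this point, and we locate where it fails. Throughout, mean rewards are linear, delays are conditionally exponential, log-hazards are bounded, and every click is followed for the same length of time.

- **Exact exponent.** For every convex class of log-hazards, with the other parameters fixed and batches of size at most $\sqrt T$, the regret exponent is $1-1/(2+2\alpha)$ (Theorem 5.3). It exceeds $1/2$ only when $\mathrm{fat}(\epsilon)$ is exponential in a power of $1/\epsilon$ at arbitrarily small scales.
- **Cost in the weights.** For convex classes with $\mathrm{fat}(\epsilon)\asymp\epsilon^{-r}$ and $r>2$, the long-horizon regret is $w^{r/2+O(1)}\sqrt T$ up to logarithms (Corollary 5.4). The linear dependence on $w_{\max}$ is then unattainable.
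- **Cost in timestamps.** For the same classes, recording delays in $\lceil r/2\rceil+1$ equal bins suffices for $\widetilde O(\sqrt T)$ regret. Fewer than $\lceil r/2\rceil$ equal bins do not.

These are statistical results. Our hazard fit searches over a cover and is not computationally efficient.

## 2 RELATED WORK

**Learning with Delayed Feedback.** The exponential model with a log-linear hazard is due to Chapelle [6]. Yasui et al. [21] introduced the counterfactual deadline, which CBDF [22] combines with the batched UCB policy of Han et al. [10]. In survival analysis, the related problem is cure-rate estimation under insufficient follow-up, which has been approached through extreme-value extrapolation [8]. Gaikwad [9] studies PAC learning with delayed and censored labels.

**Bandits with Delayed Feedback.** Vernade et al. [18] assume a known delay law. Their linear model [19] allows an unknown law that is shared by all actions, so that censoring preserves their order. It also gives a lower bound of order $\sqrt{wMT}$ for $M$ actions. Manegueu et al. [17] allow action-dependent delays without a fixed follow-up limit. Levy et al. [15] treat general reward classes with delayed but uncensored losses. None of these results covers an unknown hazard that varies across both users and actions under permanent censoring.

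**Higher-Order Bias Correction.** Cross-fitting is standard [7]. Estimating equations that are insensitive to nuisance error beyond first order appear in [11, 16]. The closest construction is that of Bonhomme et al. [5], who obtain orthogonality of any order in conditional likelihood models. Our weights are an explicit instance of this idea. We also use pairwise tests on a cover [4], moment-matching priors [14, 20] and rarely updated UCB [1]. Our contribution is to quantify the cost of a growing order, and to prove that the resulting trade-off gives the optimal exponent for every bounded convex class.

## 3 BATCHED BANDIT WITH AN UNKNOWN HAZARD

### 3.1 Problem Formulation

**Episodes.** There are $M\ge2$ actions and $T$ steps, grouped into episodes of $B$ steps. The last episode may be shorter. Feedback is delivered at the end of each episode.

**Contexts.** At step $t$ the agent sees a context $S_t\in\mathbb R^d$ with $\|S_t\|_2\le1$ and a profile $x_t\in\mathcal X$, and then chooses $A_t$. The sequence $(S_t,x_t)$ is arbitrary and fixed in advance. In [22], $x_t=S_t$.

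**Reward.** Playing $A$ produces a click $C\in\{0,1\}$ and an eventual conversion $V\in\{0,1\}$ with $V\le C$. The law of the outcome depends only on $(t,A)$, and outcomes are drawn independently. For a known $\lambda\in[0,1)$,

$$\mathbb E[\lambda C+(1-\lambda)V]=\langle\theta_A^*,S_t\rangle,\qquad\|\theta^*_A\|_2\le1 .$$

**Delay time.** Given $V=1$, the delay $\gamma$ is exponential with rate $\exp(g_A(x_t))$. Each $g_A$ is an unknown member of a known class $\mathcal G$ of functions $\mathcal X\to[-1,1]$.

**Follow-up time.** Each click is followed for time $\tau\in(0,1]$. The agent observes $C$, the indicator $Y=V\mathbf 1\{\gamma\le\tau\}$, and $\gamma$ if $Y=1$. Put $w=1/\tau$. The true importance weights lie between $w/e$ and $4w$, so $w$ plays the role of $w_{\max}$.

**Regret.** We consider

$$\mathcal R^{\rm fix}=\max_A\sum_t\langle\theta^*_A-\theta^*_{A_t},S_t\rangle\ \le\ \mathcal R^{\rm opt}=\sum_t\max_A\langle\theta^*_A-\theta^*_{A_t},S_t\rangle .$$

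The first is the definition in [22]. We prove upper bounds for $\mathcal R^{\rm opt}$ and lower bounds for $\mathcal R^{\rm fix}$. Thus $\mathfrak R_T$ may denote the minimax expected regret under either definition.

### 3.2 Problem Analysis

Points $x_1,\dots,x_n$ are *$\epsilon$-shattered* if there are levels $s_1,\dots,s_n$ such that, for each $\sigma\in\{\pm1\}^n$, some $g\in\mathcal G$ satisfies $\sigma_i(g(x_i)-s_i)\ge\epsilon$ for all $i$. The supremum of such $n$ is $\mathrm{fat}(\epsilon)$.

Suppose $\mathcal G$ is convex and $\mathrm{fat}(\epsilon)\ge T$. Then each user can have a private log-hazard in an interval of length $2\epsilon$, and a single visit does not identify it. The question is how much this uncertainty affects the ranking of actions. We will see that bias of order $\epsilon^k$ can be obtained at a noise level of order $(kw)^k$, up to factors exponential in $k$. The lower bound has the same two terms.

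## 4 COUNTERFACTUAL BANDIT WITH MULTIPLE DEADLINES

### 4.1 Algorithm Overview

The algorithm, called CBMD, has an order $k\ge2$, a resolution $\epsilon=2^{-J}$ with $J\ge1$, a confidence level $\delta\in(0,1)$, and an exploration parameter $\mu$.

**Algorithm 1 (CBMD).** For every action, initialize $\Phi_A=I_d$, $\boldsymbol b_A=0$ and an empty buffer $\mathcal D_A$. In each episode:

1. Recommend by Eq. (5). Append each record to the buffer of its action, without reading its feedback.
2. At the end of the episode, *flush* every buffer for which $\det(\Phi_A+\sum_{i\in\mathcal D_A}S_iS_i^\top)>2\det\Phi_A$:
   - Assign its records to two folds by independent fair coins.
   - Fit the log-hazard on each fold (Section 4.2.2).
   - Compute each $R_i^{\rm mod}$ by Eq. (2), using the fit from the other fold.
   - Add $\sum_iS_iS_i^\top$ to $\Phi_A$, add $\sum_iR_i^{\rm mod}S_i$ to $\boldsymbol b_A$, and empty the buffer.

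### 4.2 Higher-Order Reward Modification

*4.2.1 Signed Weights for Delayed Rewards.* Place $k-1$ deadlines that cut the follow-up window into bins of length $\ell=\tau/k$. For $0\le j<k$, let $Y^{(j)}$ indicate a conversion with delay in $(j\ell,(j+1)\ell]$. Define $p(s)=1-\exp(-e^s\ell)$. A record with conversion probability $v$ and log-hazard $g$ satisfies

$$\mathbb E\,Y^{(j)}=v\,p(g)\,(1-p(g))^j. \tag{1}$$

Given a guess $\hat g\in[-1,1]$, put $\hat p=p(\hat g)$. Let $c_j$ be the coefficients of the Taylor polynomial of $1/(1-z)$ at $1-\hat p$, and use them as weights:

$$\sum_{j<k}c_jz^j=\sum_{i<k}\frac{(z-1+\hat p)^i}{\hat p^{\,i+1}},\qquad R^{\rm mod}=\lambda C+(1-\lambda)\sum_{j<k}c_jY^{(j)}. \tag{2}$$

For $k=1$ this is the usual inverse-probability weight. For larger $k$, some conversions can receive negative weights.

**THEOREM 4.1 (BIAS OF THE MODIFIED REWARD).** *For every fixed $\hat g\in[-1,1]$, we have $|R^{\rm mod}|\le(8kw)^k$ and $\mathbb E R^{\rm mod}=\langle\theta_A^*,S\rangle-b$, where*

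$$b=(1-\lambda)\,v\,\bigl(1-p(g)/\hat p\bigr)^k,\qquad|b|\le v\,(4|\hat g-g|)^k .$$

All proofs are in Appendix A.

*4.2.2 Estimation of the Hazard.* Because the bias is a high power of the error, we need to control how often the error is large, at every scale.

Consider a buffer with profiles $x_1,\dots,x_n$, and let $\epsilon_j=2^{-j}$ for $1\le j\le J$. Let $\mathcal C_j\subset[-1,1]^n$ be a smallest $\epsilon_j$-cover, in the maximum norm, of $\{(g(x_i))_{i\le n}:g\in\mathcal G\}$. By Alon et al. [2] (see [3, Theorem 12.8]), for an absolute constant $\kappa_0$,

$$\ln|\mathcal C_j|\le\kappa_0\,(1+\mathrm{fat}(\epsilon_j/4))\ln^2(2n/\epsilon_j). \tag{3}$$

Let $\xi_i$ indicate the fold used for fitting, and set $Z_i(s)=Y_i^{(1)}-(1-p(s))Y_i^{(0)}$. For $u,u'\in\mathcal C_j$, define

$$D_j(u,u')=\sum_{i:\,|u_i-u_i'|\ge4\epsilon_j}\xi_i\,\mathrm{sgn}(u_i-u_i')\,Z_i\!\left(\frac{u_i+u'_i}2\right).$$

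Put $\eta_j=\ell\epsilon_j/24$ and $H_j=\ln(4JT|\mathcal C_j|/\delta)$. Call $u\in\mathcal C_j$ *plausible* if $\eta_jD_j(u,u')\le H_j$ for all $u'\in\mathcal C_j$.

The fit is any $\hat g\in[-1,1]^n$ that, for every $j$, lies within $\epsilon_j$ of a plausible element of $\mathcal C_j$. If there is none, set $\hat g=0$.

**THEOREM 4.2 (ERROR COUNTS).** *Consider $n$ independent records of one action, with fixed profiles, conversion probabilities $v_i$ and log-hazards $g_i$. With probability at least $1-\delta/(4T)$ over the coins and outcomes, for all $j\le J$,*

$$\sum_{i=1}^nv_i\,\mathbf 1\{|\hat g_i-g_i|>6\epsilon_j\}\le4608\,(kw)^3H_j\,\epsilon_j^{-2}. \tag{4}$$

The sum includes the records that were not used for fitting.

### 4.3 Model Training and Online Recommendation

The recommendation rule has the same form as in CBDF:

$$A_t\in\arg\max_A\ \langle\Phi_A^{-1}\boldsymbol b_A,S_t\rangle+\mu\,\|S_t\|_{\Phi_A^{-1}}. \tag{5}$$

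Weights are computed only after all profiles in a buffer are known. This is why the ordinary fat-shattering dimension suffices, even though profiles arrive in an arbitrary order.

## 5 DISCUSSIONS

**Regret analysis.** Define

$$L=\ln\frac{2MT}{\epsilon\delta},\qquad E=\sum_{j=1}^J(48\epsilon_j)^{2k}\,\epsilon_j^{-2}\,\bigl(1+\mathrm{fat}(\epsilon_j/4)\bigr).$$

**THEOREM 5.1 (REGRET BOUND OF CBMD).** *There is an absolute constant $\kappa$ with the following property. Let $\mathcal G$ be any class with $E<\infty$, and set*

$$\mu=\kappa\left[(8kw)^k\sqrt{dL}+\sqrt{d\,(kw)^3E\,L^3}+(24\epsilon)^k\sqrt T\right].$$

*Then, with probability at least $1-\delta$,*

$$\mathcal R^{\rm opt}\le4\mu\sqrt{MdTL}+2MdBL .$$

**THEOREM 5.2 (LOWER BOUNDS).** *Let $\mathcal G$ be convex, let $\epsilon>0$ satisfy $\mathrm{fat}(\epsilon)\ge T$, and let $k\ge1$ be an integer.*

*(a) Every algorithm has an instance on which*

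$$\mathbb E\,\mathcal R^{\rm fix}\ge\frac{1-\lambda}{128}\min\left\{(kw/8)^k\sqrt{wT},\ (\epsilon/7)^k\,T\right\}.$$

*(b) Every algorithm that sees delays only through the $k$ bin indicators $Y^{(j)}$ has an instance on which*

$$\mathbb E\,\mathcal R^{\rm fix}\ge\frac{1-\lambda}4\,(\epsilon/20)^k\,T .$$

*Both bounds hold for every $B$, on instances whose mean rewards do not depend on the user.*

Optimizing $k$ in the two theorems gives the main result.

**THEOREM 5.3 (MINIMAX EXPONENT).** *Let $\mathcal G$ be convex. Fix $M,d,\tau,\lambda$, and let $B\le\sqrt T$. Define*

$$\alpha=\limsup_{\epsilon\to0}\frac{\ln\ln(3+\mathrm{fat}(\epsilon))}{\ln(1/\epsilon)}\in[0,\infty].$$

*Then*

$$\limsup_{T\to\infty}\frac{\ln\mathfrak R_T}{\ln T}=1-\frac1{2(1+\alpha)} .$$

*If the first limit superior is a limit, so is the second.*

For polynomial classes the bounds are more precise.

**COROLLARY 5.4 (POLYNOMIAL CLASSES).** *Below, hidden constants depend on $\mathcal G$, $\lambda$ and $k$.*

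*(a) If $\mathrm{fat}(\epsilon)=O(\epsilon^{-r})$ with $r>0$, then CBMD with $k=\lceil r/2\rceil+1$ bins has expected regret*

$$\widetilde O\bigl(w^{\lceil r/2\rceil+1}d\sqrt{MT}+MdB\bigr).$$

*(b) Suppose $\mathcal G$ is convex and $\mathrm{fat}(\epsilon)=\Omega(\epsilon^{-r})$ with $r>2$. Then there is $c=c(\mathcal G)$ such that*

$$\mathfrak R_T=\Omega\bigl(w^{\lceil r/2\rceil-1/2}\sqrt T\bigr)\qquad\text{for all }T\ge(2w)^c.$$

*With a fixed number $k$ of bins, the minimax regret is $\Omega(T^{1-k/r})$.*

**REMARK 1.** Convexity cannot be dropped. The class of all $\{\pm1\}$-valued functions on an infinite set has $\alpha=\infty$. Now let $c_0+c_1z$ interpolate $1/(1-z)$ at the two points $1-p(\pm1)$. By Eq. (1), these two weights are exactly unbiased, so the proof of Theorem 5.1 gives $\widetilde O(\sqrt T)$ regret.

**REMARK 2.** Theorem 5.3 also holds for any fixed $\tau>1$, even if almost all conversions are recorded. For the upper bound, discard delays above 1. In Appendix A.4, the density bound $1/12$ becomes $e^{-1-e\tau}/2$, which changes the divergence bound only by a constant depending on $\tau$.

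**Comparison with CBDF.** The bound in [22] assumes exact weights and conditional independence of the selected rewards. Theorem 5.1 needs neither assumption and competes with the optimal policy. Its dependence on $d$ and $M$ is weaker than the one stated in [22], and we have not optimized it. For rich classes, a larger power of $w$ is unavoidable by Corollary 5.4(b).

## 6 EXAMPLES

**Log-linear hazards.** Let $\mathcal G=\{\langle\beta,\cdot\rangle:\|\beta\|_2\le1\}$ on the unit ball of a Hilbert space. Averaging the shattering inequalities over signs gives $n\epsilon\le\mathbb E\|\sum_i\sigma_ix_i\|_2\le\sqrt n$, so $\mathrm{fat}(\epsilon)\le\epsilon^{-2}$. A single deadline ($k=2$) then gives $\widetilde O(\sqrt T)$ regret, whatever the dimension of the profile.

**Lipschitz hazards.** Let $\mathcal G$ consist of all 1-Lipschitz functions from a metric space to $[-1,1]$. This class is convex. For $\epsilon\le1$, a finite set is $\epsilon$-shattered exactly when it is $2\epsilon$-separated. Necessity follows by adding the inequalities for opposite signs on a pair of points. Sufficiency follows by Lipschitz extension of the values $\pm\epsilon$.

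On the unit ball of $\mathbb R^r$, this gives $\mathrm{fat}(\epsilon)\asymp\epsilon^{-r}$, and Corollary 5.4 applies. For $\lambda\le1/4$, the lower bounds also hold when the context is tied to the profile by $S=(1,x)/\sqrt2$. Indeed, the hard instances then have constant mean rewards below $1/\sqrt2$.

**Profiles that are curves.** Let a profile be a 1-Lipschitz curve $[0,1]\to[0,1]$, such as an activity history, with the supremum metric. Let $\mathcal G$ again be the Lipschitz class. The logarithm of the packing number is of order $1/\epsilon$ [12]. Hence $\alpha=1$ and

$$\mathfrak R_T=T^{3/4+o(1)}.$$

Here the log-hazards of $T$ users can be perturbed independently by order $1/\ln T$, yet the average regret decays polynomially. Hölder balls of smoothness $s$ give $\alpha=1/s$, so every exponent in $(1/2,1)$ occurs.

## 7 CONCLUSION

For linear rewards and censored exponential delays, the fat-shattering dimension of a bounded convex class of log-hazards determines the minimax regret exponent. With enough deadlines, a polynomial class leaves the square-root rate intact and instead raises the power of $w$. Our bounds leave a gap of $3/2$ in that power and a gap of one in the number of bins. Closing these gaps and finding an efficient hazard fit remain open.

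## A PROOF OF THEOREMS

For $s\in[-1,1]$ and $\ell\le1$, we use

$$p(s)\ge\ell/4,\qquad p'(s)\ge\ell/6,\qquad 1/6\le(\ln p)'(s)\le1. \tag{6}$$

The first follows from $1-e^{-\ell/e}\ge(1-e^{-1/e})\ell$. The second follows from $he^{-h}\ge1/6$ on $[1/e,e]$. For the third, $(\ln p)'=y/(e^y-1)$ with $y=e^s\ell\in(0,e]$.

### A.1 Proof of Theorem 4.1

Write $p=p(g)$ and $\rho=1-p/\hat p$. By Eqs. (1) and (2),

$$\mathbb E\sum_jc_jY^{(j)}=v\,\frac p{\hat p}\sum_{i<k}\rho^i=v(1-\rho^k).$$

By Eq. (6) and $|\hat g-g|\le2$, we have $|\rho|\le e^{|\hat g-g|}-1\le4|\hat g-g|$. Finally,

$$\sum_j|c_j|\le\sum_{i<k}2^i\hat p^{-i-1}\le(2/\hat p)^k\le(8kw)^k.\qquad\square$$

### A.2 Proof of Theorem 4.2

Write $p_i=p(g_i)$. By Eq. (1),

$$\mathbb EZ_i(s)=v_ip_i\,(p(s)-p_i),\qquad\mathbb EZ_i(s)^2\le2v_ip_i,\qquad|Z_i(s)|\le1 .$$

Fix $j$, and fix $u^*\in\mathcal C_j$ within $\epsilon_j$ of $g=(g_i)$. For $u\in\mathcal C_j$, let $I(u)=\{i:|u_i-u_i^*|\ge4\epsilon_j\}$. Let $X_i$, for $i\in I(u)$, be the independent summands of $D_j(u,u^*)$.

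For $i\in I(u)$, the midpoint of $u_i$ and $u_i^*$ lies at least $\epsilon_j$ beyond $g_i$ in the direction $\mathrm{sgn}(u_i-u_i^*)$. Eq. (6) and $\mathbb E\xi_i=1/2$ therefore give

$$\mathbb EX_i\ge v_ip_i\ell\epsilon_j/12=2\eta_jv_ip_i,\qquad\mathbb EX_i^2\le v_ip_i .$$

Since $e^{-y}\le1-y+y^2$ for $|y|\le1$, we get $\mathbb Ee^{-\eta_jX_i}\le\exp(-\eta_j^2v_ip_i)$. Apply Markov's inequality and a union bound over $u$ and $j$. With probability at least $1-\delta/(4T)$,

$$\eta_jD_j(u,u^*)\ge\eta_j^2\sum_{i\in I(u)}v_ip_i-H_j\qquad\text{for all }j\text{ and }u\in\mathcal C_j. \tag{7}$$

Assume this event. As $D_j$ is antisymmetric, $u^*$ is plausible at every scale. Hence $g$ is an admissible fit, and the default $\hat g=0$ is not invoked.

Let $u\in\mathcal C_j$ be plausible and within $\epsilon_j$ of $\hat g$. Then $|\hat g_i-g_i|>6\epsilon_j$ implies $i\in I(u)$. Plausibility and Eq. (7) give

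$$\sum_{i\in I(u)}v_i\le\frac4\ell\cdot\frac{2H_j}{\eta_j^2}=\frac{4608\,H_j}{\ell^3\epsilon_j^2}.\qquad\square$$

### A.3 Proof of Theorem 5.1

The algorithm does not read a record's feedback before its flush, and the users are fixed in advance. We may therefore generate the outcomes at the flush. Given the preceding history, the records in the buffer are then fixed, and their outcomes and coins are independent.

**Bias.** There are at most $T$ flushes, each with two fits. So Eq. (4) holds for all fits with probability at least $1-\delta/2$.

Let $b_i$ be the bias of record $i$, given the fit applied to it. By Theorem 4.1:

- if its log-hazard error is at most $6\epsilon$, then $b_i^2\le(24\epsilon)^{2k}$;
- otherwise the error lies in $(6\epsilon_j,12\epsilon_j]$ for some $1\le j\le J$, and $b_i^2\le v_i(48\epsilon_j)^{2k}$.

By Eq. (3), $H_j=O\bigl((1+\mathrm{fat}(\epsilon_j/4))L^2\bigr)$. Each flush more than doubles $\det\Phi_A$, which never exceeds $(1+T/d)^d$. So each action is flushed at most $2dL$ times. Summing Eq. (4) over scales, folds and flushes gives, for each action,

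$$\sum_ib_i^2\le O\bigl(d\,(kw)^3E\,L^3\bigr)+T(24\epsilon)^{2k}. \tag{8}$$

**Noise.** Put $\zeta_i=R_i^{\rm mod}-\langle\theta_A^*,S_i\rangle+b_i$ and $\sigma=(8kw)^k$. Fix an action and one of the two fold labels. At each flush, reveal the coins and the other fold first. Then reveal the chosen fold one record at a time. In this filtration, $S_i$ and $b_i$ are predictable. By Theorem 4.1, $\zeta_i$ is conditionally centered and $\sigma$-sub-Gaussian.

For such a sequence, Theorem 1 of [1] states that, with probability at least $1-\delta'$, every initial segment satisfies

$$\Bigl\|\sum_i\zeta_iS_i\Bigr\|_{U^{-1}}^2\le\sigma^2\bigl(\ln\det U+2\ln(1/\delta')\bigr),\qquad U=I_d+\sum_iS_iS_i^\top .$$

Take $\delta'=\delta/(4M)$ for each of the $2M$ sequences. After each flush $U\preceq\Phi_A$. Adding the two folds shows that, with probability at least $1-\delta/2$, for all actions and flushes,

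$$\Bigl\|\sum_i\zeta_iS_i\Bigr\|_{\Phi_A^{-1}}\le2\sigma\sqrt{3dL}. \tag{9}$$

**Confidence.** The ridge estimate $\theta_A=\Phi_A^{-1}\boldsymbol b_A$ satisfies

$$\Phi_A(\theta_A-\theta_A^*)=\sum_i(\zeta_i-b_i)S_i-\theta_A^*.$$

Every matrix $X$ satisfies $X(I+X^\top X)^{-1}X^\top\preceq I$, so $\|\sum_ib_iS_i\|_{\Phi_A^{-1}}^2\le\sum_ib_i^2$. For large enough $\kappa$, Eqs. (8) and (9) give $\|\theta_A-\theta_A^*\|_{\Phi_A}\le\mu$ throughout. By Eq. (5), the regret at step $t$ is at most $2\mu\|S_t\|_{\Phi_{A_t}^{-1}}$.

**Summation.** At most $2MdL$ episodes end with a flush. They contribute at most $2MdBL$.

For a step $t$ in any other episode, let $W_t=I_d+\sum_{t'<t:\,A_{t'}=A_t}S_{t'}S_{t'}^\top$. Then $W_t\succeq\Phi_{A_t}$ and $\det W_t\le2\det\Phi_{A_t}$, which together imply $W_t\preceq2\Phi_{A_t}$.

For each action, $\sum\ln(1+\|S_t\|^2_{W_t^{-1}})$ telescopes to at most $dL$. Since $y\le2\ln(1+y)$ on $[0,1]$, we obtain $\sum_t\|S_t\|_{W_t^{-1}}^2\le2MdL$. By Cauchy–Schwarz, the remaining steps contribute at most $2\sqrt2\,\mu\sqrt{2MdTL}$. $\square$

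### A.4 Proof of Theorem 5.2

**A cube of hazards.** Take $\epsilon$-shattered profiles $x_1,\dots,x_T$ with levels $s_t$. Every $y\in\prod_t[s_t-\epsilon,s_t+\epsilon]$ equals $(g(x_t))_t$ for some $g\in\mathcal G$.

To see this, suppose that the first $m$ coordinates of $y$ can be matched with any prescribed sign pattern on the rest. Take two such functions whose patterns differ only at $m+1$. A convex combination also matches $y_{m+1}$ and preserves the other constraints. The claim follows by induction. In particular, the intervals lie in $[-1,1]$ and $\epsilon\le1$.

**Extrapolation coefficients.** Let $0<z_0<\dots<z_k$ be equally spaced, and put $a_i=\prod_{j\ne i}z_j/(z_j-z_i)$. Lagrange interpolation gives

$$\sum_ia_iP(z_i)=P(0)\qquad\text{whenever }\deg P\le k. \tag{10}$$

In particular $\sum_ia_i=1$. Using $k!\ge(k/e)^k$,

$$Q:=\sum_i|a_i|\le\left(\frac{kz_k}{z_k-z_0}\right)^k\sum_{i=0}^k\frac1{i!\,(k-i)!}\le\left(\frac{2e}{1-z_0/z_k}\right)^k. \tag{11}$$

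If $0<\Delta<1/2$ and $\Delta\le1/(2Q)$, then

$$\pi_\pm(i)=\frac{|a_i|/(2Q)\pm\Delta a_i}{1/2\pm\Delta}$$

are two probability distributions on the nodes.

**Two worlds.** Present each $x_t$ once, and let $S_t$ be the same unit vector at every step. Every recommendation is clicked. Actions $2,\dots,M$ convert with probability $1/2$ and have a fixed hazard function. In world $\pm$, action 1 converts with probability $1/2\pm\Delta$.

The hazard of action 1 at $x_t$ is determined by a node drawn from $\pi_\pm$, independently over $t$. The nodes are specified below and depend on $t$, while $\Delta$ does not. By the cube property, every realization is a valid instance.

Let $\mathbb P_\pm$ be the law of the feedback that action 1 would produce at all $T$ steps, averaged over the hazards. It is a product law, and all other feedback has the same law in both worlds.

If action 1 is played $N_1$ times, the regret is $(1-\lambda)\Delta(T-N_1)$ in world $+$ and $(1-\lambda)\Delta N_1$ in world $-$. Averaging shows that some instance has

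$$\mathbb E\,\mathcal R^{\rm fix}\ge\tfrac12(1-\lambda)\,\Delta T\,\bigl(1-\mathrm{TV}(\mathbb P_+,\mathbb P_-)\bigr). \tag{12}$$

**Part (a).** Let the nodes be hazard rates, with $z_0=e^{s_t-\epsilon}$ and $z_k=e^{s_t+\epsilon}$. Since $1-e^{-2\epsilon}\ge0.86\,\epsilon$, Eq. (11) gives $Q\le(7/\epsilon)^k$. Set

$$\Lambda=\sqrt w\,(kw/8)^k,\qquad\Delta=\tfrac1{32}\min\{\Lambda/\sqrt T,\ (\epsilon/7)^k\}.$$

Write $F_y(h)=he^{-hy}$. The density of a recorded conversion at delay $y\in[0,\tau]$ is

$$f_\pm(y)=f_0(y)\pm\Delta\sum_ia_iF_y(z_i),\qquad f_0(y)=\sum_i\frac{|a_i|}{2Q}F_y(z_i)\ge\frac1{12}.$$

We have $F_y(0)=0$. For $h\ge0$, we also have

$$|F_y^{(k+1)}(h)|=y^k\,|k+1-hy|\,e^{-hy}\le(k+1)y^k.$$

The remainder formula for interpolation, evaluated at $0$, yields

$$|f_\pm(y)-f_0(y)|\le\Delta\,\frac{(k+1)\tau^k}{(k+1)!}\prod_iz_i\le e\,\Delta\,(8\tau/k)^k=:\rho .$$

Let $\mathbb P_0$ be the product law defined by the densities $f_0$. Under it, each step records no conversion with probability at least $1/2$. The $\chi^2$-divergence of one step of $\mathbb P_\pm$ from the same step of $\mathbb P_0$ is therefore at most

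$$12\tau\rho^2+2(\tau\rho)^2\le14\tau\rho^2\le104\,\Delta^2/\Lambda^2 .$$

It follows that $\mathrm{KL}(\mathbb P_\pm\|\mathbb P_0)\le104/1024<1/8$. Pinsker's inequality and the triangle inequality give $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le1/2$. Eq. (12) proves (a).

**Part (b).** Now let the nodes be values of $p$, with $z_0=p(s_t-\epsilon)$ and $z_k=p(s_t+\epsilon)$. By Eq. (6),

$$1-z_0/z_k\ge1-e^{-\epsilon/3}\ge0.28\,\epsilon,$$

so $Q\le(20/\epsilon)^k$. Take $\Delta=\frac12(\epsilon/20)^k$. By Eq. (1), bin $j$ has probability

$$\sum_i\left(\frac{|a_i|}{2Q}\pm\Delta a_i\right)z_i(1-z_i)^j .$$

The polynomial $z(1-z)^j$ has degree at most $k$ and vanishes at $0$. By Eq. (10), this probability is the same in both worlds. The binned feedback thus has total variation distance zero, and Eq. (12) proves (b). $\square$

### A.5 Proof of Theorem 5.3

For $a\in(0,\infty)$, put

$$u=\frac a{2(1+a)},\qquad k=\left\lceil\frac{u\ln T}{\ln\ln T}\right\rceil,\qquad\epsilon_T=(\ln T)^{-1/a}.$$

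For every constant $c>0$, we have $c^k=T^{o(1)}$, $(ck)^k=T^{u+o(1)}$ and $(c\epsilon_T)^k=T^{-u/a+o(1)}$. Consequently, both $(ck)^k\sqrt T$ and $(c\epsilon_T)^kT$ equal

$$T^{\,1-1/(2+2a)+o(1)}. \tag{13}$$

**Upper bound.** The case $\alpha=\infty$ is trivial. Otherwise take $a>\alpha$ and $\delta=1/T$, and let $\epsilon$ be the largest power of two not exceeding $\epsilon_T$. The definition of $\alpha$ gives $\ln(3+\mathrm{fat}(\epsilon/4))=o(\ln T)$. Hence

$$E\le48^{2k}J\,(1+\mathrm{fat}(\epsilon/4))=T^{o(1)}.$$

Since $B\le\sqrt T$, Theorem 5.1 bounds the expected regret by Eq. (13). Let $a\downarrow\alpha$.

**Lower bound.** Suppose $\alpha>0$, and take $0<a<\alpha$. There is a sequence $\epsilon\to0$ along which $\mathrm{fat}(\epsilon)\ge T:=\lceil\exp(\epsilon^{-a})\rceil$. For these horizons $\epsilon_T\le\epsilon$, so $\mathrm{fat}(\epsilon_T)\ge T$. If $\alpha$ is a limit, then $\mathrm{fat}(\epsilon_T)\ge T$ for all large $T$. Theorem 5.2(a) bounds the regret from below by Eq. (13). Let $a\uparrow\alpha$.

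If $\alpha=0$, use the standard $\Omega(\sqrt T)$ bound for Bernoulli bandits [13]. It applies because, with a known hazard, censored feedback can be simulated from uncensored feedback. $\square$

### A.6 Proof of Corollary 5.4

(a) Take $J=\lceil\log_2T\rceil$ and $\delta=1/T$. Since $2k-2\ge r$, each term of $E$ is $O(1)$, so $E=O(\ln T)$. Since $k\ge2$, we get $\mu=\widetilde O(w^k\sqrt d)$. Apply Theorem 5.1.

(b) For large $T$, some $\epsilon\asymp T^{-1/r}$ satisfies $\mathrm{fat}(\epsilon)\ge T$. Apply Theorem 5.2(a) with $k=\lceil r/2\rceil-1\ge1$. Its two terms have orders $w^{k+1/2}\sqrt T$ and $T^{1-k/r}$. Because $k/r<1/2$, the first is the smaller once $T\ge(2w)^c$ for a suitable $c$. The last claim is Theorem 5.2(b) with the same $\epsilon$. $\square$
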